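\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\textbf{One purification shows that amortization cannot increase\\ the max-Rains information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max-Rains information of a quantum channel measures the entanglement created
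by sending part of a pure state through it. Its amortized version allows the
sender and receiver to start from any shared state and counts only their gain.
Berta and Wilde proved that the two quantities agree for every
finite-dimensional channel. Their proof, like the shorter ones found since,
starts from a formula for the max-Rains information that comes from
semi-definite programming duality. We give a short proof directly from the
definitions, using Choi's theorem and the triangle inequality. It needs no
duality, minimax theorem, or limiting argument. It also gives slightly more: for
each shared state there is a pure input that creates at least as much as the
shared state gains, for all channels at once. The strong converse bound for
quantum communication assisted by PPT-preserving channels follows in a few lines.
\end{abstract}

\section{Introduction}

How much entanglement can two parties establish through a noisy quantum channel
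$\cN$, if local operations and classical communication (LOCC) are free? The best
rate is the LOCC-assisted quantum capacity \cite{BDSW96}. Upper bounds on it are
often obtained by granting the parties a larger and more tractable class of
operations, the positive-partial-transpose preserving (PPT-P) channels of Rains
\cite{R99,R01}.

Such a bound must account for what the parties have stored from earlier rounds.
For an entanglement measure $E$, a channel used with nothing in store creates at
most
\begin{equation}
E(\cN)=\sup_{\psi_{SA}}E(S;B)_{\cN(\psi)},\label{eq:channel}
\end{equation}
where $\psi_{SA}$ is pure and $|S|=|A|$. In the middle of a protocol, Alice and
Bob hold memories $A'$ and $B'$, and the relevant quantity is the amortized
entanglement \cite{KW18}
\begin{equation}
E_A(\cN)=\sup_{\rho_{A'AB'}}
\left[E(A';BB')_{\cN(\rho)}-E(A'A;B')_{\rho}\right].\label{eq:amortized}
\end{equation}
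Here $\rho$ ranges over all states, with $A'$ and $B'$ of any finite dimension.
Taking $E$ to be the max-Rains relative entropy $R_{\max}$, Berta and Wilde
\cite{BW18} proved that
\begin{equation}
R_{\max,A}(\cN)=R_{\max}(\cN)\label{eq:collapse}
\end{equation}
for all finite-dimensional channels. They deduced that $R_{\max}(\cN)$ is a
strong converse rate for PPT-P-assisted quantum communication.

The quantity $R_{\max}(\cN)$ is a maximum, over inputs, of a minimum, over
comparison operators. The proofs of \eqref{eq:collapse} known to us
\cite{BW18,BDWW19,FF21,KLW} all rely on first turning it into a minimum, so that
one comparison object serves for every input. This step was carried out by Wang,
Fang, and Duan \cite{WFD19} through semi-definite programming (SDP) duality.

In this paper we show that the step can be omitted, because the one input that
matters can be written down. If $\sigma_{A'AB'}$ is an optimal comparison
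operator for $\rho_{A'AB'}$, that input is a purification $\psi_{SA}$ of
\begin{equation}
\tau_A=\Tr_{A'B'}\left|T_{B'}(\sigma_{A'AB'})\right|,\label{eq:tau}
\end{equation}
where $T_{B'}$ is the partial transpose. With this choice, $\sigma$ arises from
$\psi$ by a map on the reference system $S$ that sends comparison operators to
comparison operators. A map on $S$ commutes with the channel, and
\eqref{eq:collapse} follows. Since $\psi$ does not depend on $\cN$, we obtain a
slightly stronger statement than that of \cite{BW18}.

Section~\ref{sec:background} collects the definitions, and
Section~\ref{sec:main} contains the proof. Section~\ref{sec:application}
recovers the strong converse bound, and Section~\ref{sec:emax} applies the same
argument to the max-relative entropy of entanglement.
Section~\ref{sec:discussion} compares the proof with earlier ones and credits
its ingredients. Section~\ref{sec:conclusion} concludes.

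\section{Background and notation}\label{sec:background}

All systems are finite-dimensional. A map acts as the identity on systems other
than its input. Every Hermitian operator $X$ is the difference $X^+-X^-$ of its
positive and negative parts, with $|X|=X^++X^-$ and $\|X\|_1=\Tr|X|$.

We use the Choi isomorphism with a general pure state in place of the maximally
entangled one. Let $\tau_A=\sum_{i=1}^r p_i|i\rangle\langle i|_A$ be a spectral
decomposition of a state, with every $p_i>0$. Its \emph{minimal purification} is
$\psi_{SA}=|\psi\rangle\langle\psi|$, where $|S|=r$ and
$|\psi\rangle=\sum_i\sqrt{p_i}\,|i\rangle_S|i\rangle_A$. For any linear map
$\cL_{S\to C}$,
\begin{equation}
\cL(\psi_{SA})=\tau_A^{1/2}
\Big[\sum_{i,j=1}^r\cL(|i\rangle\langle j|_S)\otimes|i\rangle\langle j|_A\Big]
\tau_A^{1/2}.\label{eq:choi}
\end{equation}
The bracket is the Choi operator of $\cL$, and $\tau_A$ is invertible on its
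support. Hence $\cL\mapsto\cL(\psi)$ is a bijection from the linear maps onto
the operators on $\mathcal{H}_C\otimes\operatorname{supp}(\tau_A)$. These
operators include every $Y_{CA}\geq0$ with $\Tr_C\{Y_{CA}\}\leq\tau_A$. Moreover,
\begin{align}
\cL\text{ is completely positive}&\iff\cL(\psi)\geq0,\label{eq:cp}\\
\cL\text{ is trace preserving}&\iff\Tr_C\{\cL(\psi)\}=\tau_A.\label{eq:tp}
\end{align}
The first equivalence is Choi's theorem \cite{C75}, which says that a map is
completely positive exactly when its Choi operator is positive semi-definite.
The second follows by tracing out $C$ in \eqref{eq:choi}.

Write $T_B$ for the transpose on $B$ in a fixed basis, with
$T_{BB'}=T_B\circ T_{B'}$. A state $\rho_{AB}$ is PPT if $T_B(\rho)\geq0$. The
Rains set \cite{R01,ADVW02} is
\begin{equation}
\PPT'(A\!:\!B)=\left\{\sigma_{AB}\geq0:\|T_B(\sigma_{AB})\|_1\leq1\right\}.
\end{equation}
Its elements have trace at most one, and it is compact. The max-relative entropy
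is $D_{\max}(\rho\|\sigma)=\log_2\inf\{\lambda:\rho\leq\lambda\sigma\}$
\cite{D09}. Its minimum over the Rains set is the max-Rains relative entropy of
a state \cite{TWW17,WD16}:
\begin{equation}
R_{\max}(A;B)_\rho=\log_2\min\left\{\lambda:\rho_{AB}\leq\lambda\sigma_{AB},\
\sigma_{AB}\in\PPT'(A\!:\!B)\right\}.\label{eq:rmax}
\end{equation}
It is non-negative, as one sees by taking traces, and it vanishes on PPT states.

The channel quantities $R_{\max}(\cN)$ and $R_{\max,A}(\cN)$ are
\eqref{eq:channel} and \eqref{eq:amortized} with $E=R_{\max}$. Allowing
$|S|\leq|A|$ in \eqref{eq:channel} leaves $R_{\max}(\cN)$ unchanged. Indeed, let
an isometry $V$ embed $S$ in a system of dimension $|A|$. Then
$\cN(V\psi V^\dagger)\leq\mu\xi$ implies $\cN(\psi)\leq\mu V^\dagger\xi V$, and
$V^\dagger\xi V$ lies in the Rains set whenever $\xi$ does.

\section{Main technical result}\label{sec:main}

The next proposition is \cite[Proposition~1]{BW18}, with $R_{\max}(\cN)$ replaced
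by the value at a single input.

\begin{proposition}\label{prop:main}
For every state $\rho_{A'AB'}$ there is a pure state $\psi_{SA}$, with
$|S|\leq|A|$, such that every quantum channel $\cN_{A\to B}$ satisfies
\begin{equation}
R_{\max}(A';BB')_{\cN(\rho)}\leq
R_{\max}(S;B)_{\cN(\psi)}+R_{\max}(A'A;B')_{\rho}.\label{eq:main}
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho\leq\lambda\sigma$ be optimal in \eqref{eq:rmax}, with
$\sigma\in\PPT'(A'A\!:\!B')$. Then $\|T_{B'}(\sigma)\|_1=1$, since otherwise
scaling $\sigma$ up would lower $\lambda$. Split $T_{B'}(\sigma)=Y^+-Y^-$ into
its positive and negative parts, and let $\psi_{SA}$ be the minimal purification
of the state $\tau_A=\Tr_{A'B'}\{Y^++Y^-\}$. By
\eqref{eq:choi}--\eqref{eq:tp}, there are completely positive maps
$\cL^\pm_{S\to A'B'}$ with $\cL^\pm(\psi)=Y^\pm$, and $\cL^++\cL^-$ is trace
preserving. The map
\begin{equation}
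\cP_{S\to A'B'}=T_{B'}\circ(\cL^+-\cL^-)
\end{equation}
satisfies $\cP(\psi)=\sigma\geq0$, so it too is completely positive, by
\eqref{eq:cp}.

Given $\cN$, let $\cN(\psi)\leq\mu\xi$ be optimal in \eqref{eq:rmax}, with
$\xi\in\PPT'(S\!:\!B)$. The completely positive maps $\cN$ and $\cP$ act on
different systems, and so
\begin{equation}
\cN(\rho)\leq\lambda\,\cN(\cP(\psi))=\lambda\,\cP(\cN(\psi))
\leq\lambda\mu\,\cP(\xi).\label{eq:chain}
\end{equation}
Split $T_B(\xi)=Z^+-Z^-$ into its positive and negative parts. The triangle
inequality, applied to four positive semi-definite terms, gives
\begin{align}
\|T_{BB'}(\cP(\xi))\|_1&=\|(\cL^+-\cL^-)(Z^+-Z^-)\|_1\nonumber\\
&\leq\Tr\{(\cL^++\cL^-)(Z^++Z^-)\}=\Tr\{Z^++Z^-\}\leq1.\label{eq:norm}
\end{align}
Thus $\cP(\xi)\in\PPT'(A'\!:\!BB')$, and \eqref{eq:chain} yields
$R_{\max}(A';BB')_{\cN(\rho)}\leq\log_2\mu+\log_2\lambda$.
\end{proof}

\begin{corollary}[\cite{BW18}]\label{cor:collapse}
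Every finite-dimensional quantum channel $\cN_{A\to B}$ satisfies
$R_{\max,A}(\cN)=R_{\max}(\cN)$.
\end{corollary}

\begin{proof}
The first term on the right of \eqref{eq:main} is at most $R_{\max}(\cN)$, so
$R_{\max,A}(\cN)\leq R_{\max}(\cN)$. For the reverse inequality, restrict
\eqref{eq:amortized} to pure states with $|A'|=|A|$ and $B'$ trivial. The
subtracted term then vanishes.
\end{proof}

\begin{remark}
If $\sigma$ is a PPT state, then $Y^-=0$, and both $\cP$ and $T_{B'}\circ\cP$
are channels. In that case the proof has an operational reading: Alice sends
part of $\psi$ first, and the two parties create their memories afterwards by a
PPT-P channel. For general $\sigma$, the map $\cP$ need not preserve the trace.
The estimate \eqref{eq:norm} only asks this of $\cL^++\cL^-$, and the absolute
value in \eqref{eq:tau} is there to ensure it.
\end{remark}

\section{Application to PPT-P-assisted communication}\label{sec:application}

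For completeness, we derive the strong converse bound of \cite{BW18}. The
deduction is the usual one \cite{CMH17,KW18,BW18}, and we include the proofs of
the two facts about the Rains set that it uses \cite{R99,R01}.

\subsection{Assisted protocols}

A channel $\cF_{AB\to\hat A\hat B}$ is PPT-P if $T_{\hat B}\circ\cF\circ T_B$ is
also a channel. Every LOCC channel has this property \cite{R99,R01}.

A protocol with $n$ uses of $\cN$ starts from a state that is PPT across
$A_1'A_1\!:\!B_1'$. In round $i$, the channel $\cN$ takes $A_i$ to $B_i$, and a
PPT-P channel then acts on $A_i'\!:\!B_iB_i'$. Its output systems are
$A_{i+1}'A_{i+1}\!:\!B_{i+1}'$ if $i<n$. If $i=n$, they are $M_A\!:\!M_B$, each
of dimension $M$. We speak of an $(n,M,\varepsilon)$ protocol if the final state
$\omega_{M_AM_B}$ satisfies $\Tr\{\Phi\omega\}\geq1-\varepsilon$, where $\Phi$
projects onto $M^{-1/2}\sum_{m=1}^M|m\rangle|m\rangle$.

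\subsection{The strong converse bound}

\begin{theorem}[\cite{BW18}]\label{thm:converse}
Let $\cN$ be a finite-dimensional channel and let $\varepsilon\in[0,1)$. Every
$(n,M,\varepsilon)$ PPT-P-assisted protocol over $\cN$ obeys
\begin{equation}
\log_2M\leq nR_{\max}(\cN)+\log_2\frac{1}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
A PPT-P channel $\cF$ maps the Rains set into the Rains set, because channels
contract the trace norm:
\begin{equation}
\|T_{\hat B}(\cF(\sigma))\|_1
=\|(T_{\hat B}\circ\cF\circ T_B)(T_B(\sigma))\|_1\leq\|T_B(\sigma)\|_1.
\end{equation}
It also preserves the inequality $\rho\leq\lambda\sigma$, so it cannot increase
$R_{\max}$. The initial state has $R_{\max}=0$, and by
Proposition~\ref{prop:main} each use of $\cN$ adds at most $R_{\max}(\cN)$. Hence
$\omega\leq2^{nR_{\max}(\cN)}\sigma$ for some $\sigma\in\PPT'(M_A\!:\!M_B)$. The
operator $T_{M_B}(\Phi)$ is the swap divided by $M$, so its operator norm is
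$1/M$. Therefore
\begin{equation}
1-\varepsilon\leq\Tr\{\Phi\omega\}
\leq2^{nR_{\max}(\cN)}\Tr\{T_{M_B}(\Phi)\,T_{M_B}(\sigma)\}
\leq\frac{2^{nR_{\max}(\cN)}}{M},
\end{equation}
and taking logarithms finishes the proof.
\end{proof}

At rate $Q=\frac1n\log_2M$, the fidelity is thus at most
$2^{-n[Q-R_{\max}(\cN)]}$, which decays exponentially when $Q>R_{\max}(\cN)$.
In other words, $R_{\max}(\cN)$ is a strong converse rate for PPT-P-assisted
quantum communication, and hence also for LOCC-assisted quantum communication.

\section{The same argument for the max-relative entropy of entanglement}
\label{sec:emax}

The max-relative entropy of entanglement $E_{\max}$ \cite{D09} is defined by
\eqref{eq:rmax} with the set $\SEP$ of separable states in place of $\PPT'$.
Christandl and M\"uller-Hermes \cite{CMH17} proved that
$E_{\max,A}(\cN)=E_{\max}(\cN)$, and \cite{BW18} gave a second proof through
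Sion's minimax theorem. The equality also follows from the next statement, in
the same way as Corollary~\ref{cor:collapse}.

\begin{proposition}
Proposition~\ref{prop:main} remains true with $E_{\max}$ in place of $R_{\max}$.
\end{proposition}

\begin{proof}
Let $\rho\leq\lambda\sigma$ be optimal, where
$\sigma=\sum_xY^x_{A'A}\otimes\beta^x_{B'}$ for operators $Y^x\geq0$ and states
$\beta^x$. Let $\psi_{SA}$ be the minimal purification of
$\Tr_{A'B'}\{\sigma\}$. By \eqref{eq:choi}--\eqref{eq:tp}, we have
$Y^x=\cL^x(\psi)$ for completely positive maps $\cL^x_{S\to A'}$ whose sum is
trace preserving. The channel $\cP(\cdot)=\sum_x\cL^x(\cdot)\otimes\beta^x$ takes
$\psi$ to $\sigma$, and it maps $\SEP(S\!:\!B)$ into $\SEP(A'\!:\!BB')$. Now
apply \eqref{eq:chain} with an optimal separable $\xi$.
\end{proof}

\section{On earlier proofs}\label{sec:discussion}

\subsection{Proofs through a dual formula}

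The proof in \cite{BW18}, which is also the one in the textbook
\cite[Theorem~10.18]{KLW}, takes as its starting point the formula
\begin{equation}
2^{R_{\max}(\cN)}=\min\left\{\|\Tr_B\{V_{SB}+Y_{SB}\}\|_\infty:
V,Y\geq0,\ T_B(V-Y)\geq J^{\cN}\right\},\label{eq:sdp}
\end{equation}
where $J^{\cN}$ is the Choi operator of $\cN$. The route from the definition to
\eqref{eq:sdp} in \cite{WFD19} has three steps:
\begin{enumerate}
\item strong duality for the SDP of a state \cite[Eqs.~(33)--(34)]{WFD19};
\item a change of variables based on \eqref{eq:choi}, with a density argument
for singular inputs \cite[Proposition~9]{WFD19};
\item strong duality for the resulting SDP of a channel
\cite[Eqs.~(20)--(21)]{WFD19}.
\end{enumerate}
Berta and Wilde then combine an optimizer of \eqref{eq:sdp} with one for the
input state to build a feasible point for the output state.

The shortest earlier argument that we know uses a reformulation of
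\eqref{eq:sdp} due to B\"auml, Das, Wang, and Wilde \cite[Section~4.6]{BDWW19}
and to Fang and Fawzi \cite[Section~4.4]{FF21}:
\begin{equation}
R_{\max}(\cN)=\min\left\{D_{\max}(J^{\cN}\|J^{\cM}):
\cM\text{ completely positive},\ \|T_B\circ\cM\|_\diamond\leq1\right\}.
\label{eq:theta}
\end{equation}
Once \eqref{eq:theta} is granted, one simply compares $\cN(\rho)$ with
$\cM(\sigma)$. The work lies in \eqref{eq:theta} itself, which asserts that a
single map $\cM$ is good for all inputs.

Our proof uses neither formula. Of the three steps above it keeps only the
identity \eqref{eq:choi}, and it involves no optimization over maps and no
diamond norm. Nothing has to be dualized or exchanged, because $\xi$ is chosen
after $\psi$, in the order that the definition of $R_{\max}(\cN)$ provides. The
formula \eqref{eq:sdp} retains its own use: it shows that $R_{\max}(\cN)$ is
efficiently computable, a result of \cite{WFD19} that we do not reprove.

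\subsection{Sources of the ingredients}

The argument closest in outline to ours is that of \cite[Theorem~III.2]{CMH17}
for $E_{\max}$. It first replaces $\rho$ by a separable comparison state, and the
first inequality in \eqref{eq:chain} is the same move. It then splits that state
into product states. Elements of the Rains set admit no such splitting in
general, and the map $\cP$ takes its place.

Producing an extension of a state by acting on its purifying system is a
standard technique. The pairing of signs in \eqref{eq:norm} is the one used in
\cite[Proposition~6]{WFD19} and in \cite{BW18}. Channels that preserve the Rains
set, also in the presence of additional systems, were studied in \cite{RFWG19}.
A marginal of $|T_B(\sigma)|$ appears as well in Lami's recent bounds on PPT
entanglement distillation \cite{L26}. What we add is the use of \eqref{eq:tau}
as the channel input, together with the factorization $\sigma=\cP(\psi)$.

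\section{Conclusion}\label{sec:conclusion}

We have reproved the theorem of Berta and Wilde, for all finite-dimensional
channels and memories, from the definitions and Choi's theorem. The comparison
operator of any shared state is the image of a pure state under a map on the
reference system that preserves the Rains set, and this map can be postponed
until after the channel has acted. As a result, the gain from the shared state
never exceeds what the channel creates from that pure state, whose choice does
not depend on the channel.

\end{document}
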